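# A Sharp Quadratic Comparison of Self-Adaptive and Optimally Tuned Implicit Methods for Uniquely Solvable Monotone Variant Variational Inequalities

Claude

*Autonomous unpublished manuscript*

The implicit method of Ge and Han (2009) adjusts its parameter β so that two parts of each step have comparable length. We ask how this rule compares, on each individual problem, with the best fixed β. Suppose that the mapping is continuous and monotone, that the solution is unique, and that some fixed parameter halves the error in H iterations from every starting point. We prove that the rule, with adjustment factors τ_k = k^{-α}, 0 < α < 1, reaches relative accuracy ε in O(H² ln(1/ε)) iterations, plus an explicit term independent of ε. Neither strong monotonicity nor Lipschitz continuity is needed, and the subproblems may be solved with small square-summable relative errors. Examples show that the exponent 2 is optimal, and that no rate depending only on H holds if the τ_k are summable or if uniqueness is dropped.

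## 1. Introduction

Given a nonempty closed convex set $\Omega\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variant variational inequality $\mathrm{VVI}(\Omega,F)$ asks for a vector $u$ with

$$F(u)\in\Omega,\qquad (v-F(u))^\top u\ge0,\quad\forall v\in\Omega. \tag{1.1}$$

For any $\beta>0$, its solutions are the zeros of the residual

$$e(u,\beta):=F(u)-P_\Omega[F(u)-\beta u]. \tag{1.2}$$

He's implicit method [2], a form of relaxed Douglas–Rachford splitting [3], fixes $\gamma\in(0,2)$ and obtains $u^{k+1}$ from

$$F(u^{k+1})+\beta_ku^{k+1}=F(u^k)+\beta_ku^k-\gamma e(u^k,\beta_k), \tag{1.3}$$

with $\beta_k$ constant. Its speed is sensitive to this constant. Following He, Liao, and Wang [4], Ge and Han [1] therefore fix $\tau>0$, compute

$$\omega_k:=\frac{\|F(u^{k+1})-F(u^k)\|}{\beta_k\|u^{k+1}-u^k\|}, \tag{1.4}$$

and set

$$\beta_{k+1}:=\begin{cases}(1+\tau_k)\beta_k,&\text{if }\omega_k>1+\tau,\\ \beta_k/(1+\tau_k),&\text{if }\omega_k<1/(1+\tau),\\ \beta_k,&\text{otherwise.}\end{cases} \tag{1.5}$$

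They prove convergence when $\sum\tau_k<\infty$. That proof would apply equally if the two tests in (1.5) were exchanged, so it cannot explain why the rule helps. Moreover, their experiments on the choice of the initial parameter eventually use $\tau_k=1/k$, which is not summable. This raises the question of the present paper: *on a given problem, how much slower than the best fixed parameter can rule (1.5) be?*

For fixed parameters, tight rates and optimal choices are known in smooth strongly convex minimization [5], and error bounds give linear rates in general [6]. Adaptive rules related to (1.5) appear in [7–9]. The closest to our question is the work of Lorenz and Tran-Dinh [9], who motivate a similar quotient heuristically by an eigenvalue bound for linear operators and prove convergence under summable changes. Tang and Toh [10] analyze an adaptive penalty when one block is strongly convex, and Fercoq [11] tunes primal-dual steps by estimating the rate. Zhang, Gao, and Udell [12] obtain guarantees relative to the best preconditioner in hindsight, using online learning on convex problems with a smooth term. As noted in [13], balancing itself has lacked a general rate guarantee. We know of no problem-by-problem comparison for (1.5) under mere monotonicity.

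We work under two assumptions.

*Assumption A.* $\mathrm{VVI}(\Omega,F)$ has exactly one solution $u^*$.

*Assumption B.* $F$ is continuous and monotone.

As in [1], the error is measured by the norm of

$$z(u,\beta):=F(u)-F(u^*)+\beta(u-u^*). \tag{1.6}$$

Let $H(\beta)$ be the least number of steps (1.3) with $\beta_k\equiv\beta$ that halves $\|z(\cdot,\beta)\|$ from every starting point. We also use the error-bound constants

$$K(\beta):=\sup_{u\ne u^*}\frac{\|z(u,\beta)\|}{\|e(u,\beta)\|},\qquad K_{\rm loc}:=\inf_{\beta>0}\limsup_{u\to u^*}\frac{\|z(u,\beta)\|}{\|e(u,\beta)\|}. \tag{1.7}$$

These quantities may be infinite, and $K(\beta)\le2\gamma H(\beta)$ by Lemma 2.4.

Our main result, Theorem 3.5, concerns $\tau_k=k^{-\alpha}$ with $0<\alpha<1$. Simultaneously for all $\beta$ with $K(\beta)<\infty$, the self-adaptive method reduces $\|z(\cdot,\beta)\|$ by a factor $\varepsilon$ within

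$$O\Big(K(\beta)^2\ln\frac1\varepsilon+K(\beta)^{2/\alpha}+\Big|\ln\frac{\beta_1}{\beta}\Big|^{1/(1-\alpha)}\Big) \tag{1.8}$$

iterations. The implied constant depends only on $\alpha,\gamma,\tau$. Thus the rule attains, up to a constant, the linear rate that the error bound guarantees for the best parameter. In the long run it needs $O(\inf_\beta H(\beta)^2)$ iterations per halving, and this square cannot be lowered.

The proof adds to the usual estimates a bounded cross term between error and residual. This device is borrowed in spirit from hypocoercivity [14]. It shows that the steps at which the rule does not correct $\beta_k$ force the residual to change on average, and each such change reduces its norm.

Section 2 collects basic inequalities. Section 3 proves (1.8) and also treats other schedules and local error bounds. Section 4 covers inexact subproblems, Section 5 gives the examples, and Section 6 concludes.

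## 2. Preliminaries

Norms and projections are Euclidean. The symmetric positive definite matrix $M$ allowed in [1] is removed by passing to $M^{-1/2}u$, $M^{1/2}F(M^{1/2}\,\cdot)$, and $M^{1/2}\Omega$.

By Assumption B and Minty's theorem [15], $F+\beta I$ is a bijection of $\mathbb R^n$, so (1.3) is well defined. Monotonicity also gives $\|z(u,\beta)\|\ge\beta\|u-u^*\|$.

The lemmas of this section are essentially known; see [1, 2, 6, 16]. The first two use the monotonicity of the normal cone and the fact that $e(u,\beta)-\beta u$ is normal to $\Omega$ at $F(u)-e(u,\beta)$.

**Lemma 2.1.** *Let $p=F(u')-F(u)$, $q=\beta(u'-u)$, and $d=e(u',\beta)-e(u,\beta)$. Then $p^\top q\ge0$ and*

$$\|d\|^2\le d^\top(p+q). \tag{2.1}$$

*In particular, $\|e(u,\beta)\|^2\le e(u,\beta)^\top z(u,\beta)$ and $\|e(u,\beta)\|\le\|z(u,\beta)\|$.*

*Proof.* Monotonicity of $F$ gives $p^\top q\ge0$, and that of the normal cone gives $(p-d)^\top(d-q)\ge0$. Adding the two yields (2.1). For the last assertion, take one of the points to be $u^*$. □

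**Lemma 2.2.** *Let $s>0$, $e=e(u,\beta)$, and $e'=e(u,s\beta)$. Then*

$$\|e'-e\|\le|s-1|\,\|e\|,\qquad\|e'\|\le\max\{1,s\}\|e\|. \tag{2.2}$$

*Proof.* The vectors $se-s\beta u$ and $e'-s\beta u$ are normal to $\Omega$ at $F(u)-e$ and $F(u)-e'$, respectively. Hence $(e'-e)^\top(e'-se)\le0$. So $e'$ lies in the ball having the segment $[e,se]$ as a diameter, which gives both bounds. □

**Lemma 2.3.** *Let $z,e$ and $z^+,e^+$ be the values of $z(\cdot,\beta),e(\cdot,\beta)$ before and after one step (1.3) with parameter $\beta$. Then*

$$\|z^+\|^2\le\|z\|^2-\gamma(2-\gamma)\|e\|^2, \tag{2.3}$$

$$\|e^+\|^2\le\|e\|^2-\frac{2-\gamma}{\gamma}\|e^+-e\|^2. \tag{2.4}$$

*Proof.* We have $z^+=z-\gamma e$. Lemma 2.1 gives $e^\top z\ge\|e\|^2$ and $\|e^+-e\|^2\le-\gamma(e^+-e)^\top e$. Now expand the two squares. □

**Lemma 2.4.** *For every $\beta>0$,*

$$\frac{K(\beta)}{2\gamma}\le H(\beta)\le\Big\lceil\frac{2\ln2}{\gamma(2-\gamma)}K(\beta)^2\Big\rceil. \tag{2.5}$$

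*Proof.* By (2.4), $m$ steps from $u$ move $z$ by at most $m\gamma\|e(u,\beta)\|$. To halve its norm they must move it by at least $\|z(u,\beta)\|/2$. This gives the first inequality. The second follows from (2.3). □

**Lemma 2.5.** *If $\beta$ is fixed and $e(u^j,\beta)\to0$, then $u^j\to u^*$.*

*Proof.* Define $\mathcal E$ on $\mathbb R^n$ by $\mathcal E(z(u,\beta))=e(u,\beta)$. By Lemma 2.1 it is continuous and monotone, and its only zero is $0$. Suppose that $z^j:=z(u^j,\beta)$ has norm at least $\delta>0$ along a subsequence. For $y^j=\delta z^j/\|z^j\|$ we get

$$\|\mathcal E(y^j)\|^2\le\mathcal E(y^j)^\top y^j\le\mathcal E(z^j)^\top y^j\to0.$$

A cluster point of $\{y^j\}$ is then a second zero, which is impossible. □

## 3. Exact Implicit Method and Rate Analysis

### 3.1. Self-Adaptive Exact Implicit Method

We study the method of [1] without the summability requirement.

(S0) Choose $\gamma\in(0,2)$, $\tau>0$, $\{\tau_k\}\subset[0,1]$, $\beta_1>0$, and $u^1\in\mathbb R^n$. Put $k=1$.

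(S1) Stop if $e(u^k,\beta_k)=0$. Otherwise solve (1.3) for $u^{k+1}$.

(S2) Obtain $\beta_{k+1}$ from (1.5), increase $k$ by one, and return to (S1).

If the method stops, it has found $u^*$ and there is nothing to prove. We assume that it does not, and write

$$e^k:=e(u^k,\beta_k),\qquad\tilde e^k:=e(u^{k+1},\beta_k),\qquad D_k:=\frac{\|\tilde e^k-e^k\|}{\|e^k\|},$$

$$\ell_k:=\ln(1+\tau_k),\qquad\Lambda_N:=\sum_{k=1}^N\ell_k,\qquad\nu:=\frac1{2+(1+\tau)^2},\qquad a:=\gamma\nu,\qquad b:=\frac{2-\gamma}{2\gamma}.$$

Fix a comparison parameter $\beta>0$, which is unknown to the method, and put

$$z^k:=z(u^k,\beta),\qquad s_k:=\beta_k/\beta,\qquad t_k:=|\ln s_k|.$$

The error bound will be needed only at the iterates, in the form

$$\|z^k\|\le K\|e(u^k,\beta)\|. \tag{3.1}$$

Here necessarily $K\ge1$, by Lemma 2.1.

Call step $k$ *corrective* if $s_k<1/2$ and $\omega_k>1+\tau$, or if $s_k>2$ and $\omega_k<1/(1+\tau)$. Call all other steps *productive*. Let $\chi_k=1$ for productive steps and $\chi_k=0$ otherwise, and let $\pi(m,N):=\sum_{k=m}^N\chi_k$.

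**Lemma 3.1.** *For $1\le m\le N$, one has $t_{N+1}\le t_1+\Lambda_N$ and*

$$2\sum_{k=m}^N\chi_k\ell_k\ge\Lambda_N-\Lambda_{m-1}-t_m, \tag{3.2}$$

$$\ln\frac{\|e^{N+1}\|}{\|e^m\|}\le\Lambda_N-b\sum_{k=m}^ND_k^2. \tag{3.3}$$

*Proof.* Every step satisfies $t_{k+1}\le t_k+\ell_k$. Since $\tau_k\le1$, a corrective step satisfies $t_{k+1}=t_k-\ell_k$. Thus $t_{k+1}-t_k\le(2\chi_k-1)\ell_k$. Summing and using $t_{N+1}\ge0$ gives (3.2).

By (2.2) and (2.4),

$$\|e^{k+1}\|\le(1+\tau_k)\|\tilde e^k\|\le\exp(\ell_k-bD_k^2)\|e^k\|,$$

which gives (3.3). □

When (3.1) holds at $N+1$, it follows from (2.2) that

$$\beta\|u^{N+1}-u^*\|\le\|z^{N+1}\|\le K\exp(t_1+\Lambda_N)\|e^{N+1}\|. \tag{3.4}$$

The next lemma is the central estimate. Its constants do not depend on how far $\beta_k$ is from $\beta$. Define

$$\lambda_k:=\frac{s_k}{1+s_k},\qquad G_k:=\lambda_k\frac{(z^k)^\top e^k}{\|e^k\|^2}.$$

**Lemma 3.2.** *If (3.1) holds at $k$, then $|G_k|\le K$. If it also holds at $k+1$, then*

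$$a\chi_k\le G_k-G_{k+1}+K(D_k+3\ell_k). \tag{3.5}$$

*Proof.* Let $u$ satisfy $\|z(u,\beta)\|\le K\|e(u,\beta)\|$. For every index $j$, Lemma 2.2 gives

$$\lambda_j\|z(u,\beta)\|\le K\lambda_j\max\{1,1/s_j\}\|e(u,\beta_j)\|\le K\|e(u,\beta_j)\|. \tag{3.6}$$

In particular, $|G_k|\le K$.

Put $p=F(u^{k+1})-F(u^k)$, $q=\beta_k(u^{k+1}-u^k)$, and $\lambda=\lambda_k$. Then

$$v:=\lambda(z^{k+1}-z^k)=\lambda p+(1-\lambda)q.$$

We claim that

$$v^\top(p+q)\ge\nu\chi_k\|p+q\|^2. \tag{3.7}$$

With $y=\omega_k^2/(1+\omega_k^2)$ and $g=\lambda y+(1-\lambda)(1-y)$, we have

$$v^\top(p+q)=g\,(\|p\|^2+\|q\|^2)+p^\top q.$$

Since $g\ge0$, $p^\top q\ge0$, and $\nu\le1/3$, it suffices to show that $g\ge\nu$ at a productive step. There are three cases.

- If $1/2\le s_k\le2$, then $g\ge\min\{\lambda,1-\lambda\}\ge1/3$.
- If $s_k<1/2$, then $\omega_k\le1+\tau$, so $1-y\ge\nu$. Here $g=(1-2\lambda)(1-y)+\lambda$ is a convex combination of $1-y$ and $1/2$.
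- If $s_k>2$, then $\omega_k\ge1/(1+\tau)$, so $y\ge\nu$. Here $g=(2\lambda-1)y+(1-\lambda)$ is a convex combination of $y$ and $1/2$.

This proves (3.7).

Let $\iota(x):=x/\|x\|^2$, so that $\|\iota(x)-\iota(x')\|=\|x-x'\|/(\|x\|\|x'\|)$. Set $\tilde G_k:=\lambda_k(z^{k+1})^\top\iota(\tilde e^k)$. By (3.6) with $u=u^{k+1}$ and $j=k$, we have $|\tilde G_k|\le K$ and

$$\begin{aligned}\tilde G_k-G_k&=v^\top\iota(e^k)+\lambda_k(z^{k+1})^\top\big(\iota(\tilde e^k)-\iota(e^k)\big)\\&\le v^\top\iota(e^k)+KD_k.\end{aligned} \tag{3.8}$$

Since $p+q=-\gamma e^k$, inequality (3.7) gives

$$v^\top\iota(e^k)\le-a\chi_k. \tag{3.9}$$

Finally, $\lambda_{k+1}/\lambda_k$ lies between $1$ and $\beta_{k+1}/\beta_k$. Using (3.6) with $j=k+1$, and then (2.2), we obtain

$$\begin{aligned}G_{k+1}-\tilde G_k&=\lambda_{k+1}(z^{k+1})^\top\big(\iota(e^{k+1})-\iota(\tilde e^k)\big)+\Big(\frac{\lambda_{k+1}}{\lambda_k}-1\Big)\tilde G_k\\&\le K\frac{\|e^{k+1}-\tilde e^k\|}{\|\tilde e^k\|}+K\tau_k\le2K\tau_k\le3K\ell_k.\end{aligned} \tag{3.10}$$

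Combining (3.8)–(3.10) gives (3.5). □

**Lemma 3.3.** *If (3.1) holds for $m\le k\le N+1$, then*

$$\ln\frac{\|e^{N+1}\|}{\|e^m\|}\le\Lambda_N-\frac bN\Big(\frac{a\,\pi(m,N)}K-2-3\Lambda_N\Big)_+^2, \tag{3.11}$$

*where $x_+=\max\{x,0\}$.*

*Proof.* Summing (3.5) yields $\sum_{k=m}^ND_k\ge a\pi(m,N)/K-2-3\Lambda_N$. Apply the Cauchy–Schwarz inequality and (3.3). □

A first consequence is that any parameter whose steps stay balanced inherits a guarantee from the best parameter.

**Corollary 3.4.** *Let $K_*:=\inf_\beta K(\beta)<\infty$. Suppose that the method with fixed parameter $\beta_1$ satisfies $1/(1+\tau)\le\omega_k\le1+\tau$ for all $k\le N$, where $N\ge4K_*/a$. Then*

$$\|e^{N+1}\|\le\exp\Big(-\frac{\gamma(2-\gamma)\nu^2N}{8K_*^2}\Big)\|e^1\|.$$

*Proof.* Take $\tau_k=0$. The first $N$ steps are productive for every comparison parameter. Apply (3.11) with $m=1$ and $K=K(\beta)$, and let $K(\beta)\to K_*$. □

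We can now prove the main result.

**Theorem 3.5.** *Let Assumptions A and B hold, and let $\tau_k=k^{-\alpha}$ with $0<\alpha<1$. There are $c,C>0$, depending only on $\alpha,\gamma,\tau$, with the following property. For every $\beta>0$ and every*

$$N\ge C\big(K^{2/\alpha}+|\ln(\beta_1/\beta)|^{1/(1-\alpha)}\big), \tag{3.12}$$

*if (3.1) holds for $k\le N+1$, then*

$$\|z(u^{N+1},\beta)\|\le\exp(-cN/K^2)\,\|z(u^1,\beta)\|. \tag{3.13}$$

*In particular, one may take $K=K(\beta)$ or $K=2\gamma H(\beta)$ whenever these are finite.*

*Proof.* We have $N^{1-\alpha}/2\le\Lambda_N\le N^{1-\alpha}/(1-\alpha)$. For large $C$, condition (3.12) gives $t_1\le N^{1-\alpha}/4$. Since $\{\ell_k\}$ is decreasing, (3.2) yields

$$\frac{2\pi(1,N)^{1-\alpha}}{1-\alpha}\ge2\Lambda_{\pi(1,N)}\ge2\sum_{k=1}^N\chi_k\ell_k\ge\frac{N^{1-\alpha}}4.$$

Hence

$$\pi(1,N)\ge\sigma N,\qquad\sigma:=\Big(\frac{1-\alpha}8\Big)^{1/(1-\alpha)}. \tag{3.14}$$

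Lemmas 2.1 and 2.2 give $\|e^1\|\le\exp(t_1)\|z^1\|$. Together with (3.4) and (3.11), this shows that

$$\ln\frac{\|z^{N+1}\|}{\|z^1\|}\le\ln K+2t_1+2\Lambda_N-\frac bN\Big(\frac{a\sigma N}K-2-3\Lambda_N\Big)_+^2.$$

By (3.12), $K\le N$, and each of $1$, $\ln K$, $t_1$, $\Lambda_N$ is at most

$$\frac{N^{1-\alpha}}{1-\alpha}\le\frac{N}{(1-\alpha)C^\alpha K^2}.$$

Since $K\ge1$, we can choose $C$, depending only on $\alpha,\gamma,\tau$, so that

$$2+3\Lambda_N\le\frac{a\sigma N}{2K},\qquad\ln K+2t_1+2\Lambda_N\le\frac{ba^2\sigma^2N}{8K^2}.$$

Then (3.13) holds with $c=ba^2\sigma^2/8$. The last assertion follows from Lemma 2.4. □

The next theorem includes the schedule used in the second experiment of [1].

**Theorem 3.6.** *Let Assumptions A and B hold, and let $\{\tau_k\}\subset(0,1]$ be nonincreasing, with $\tau_k\to0$ and $\sum\tau_k=\infty$. Suppose either that $K(\beta)<\infty$ for some $\beta$, or that $K_{\rm loc}<\infty$ and $\{u^k\}$ is bounded. Then $u^k\to u^*$ and*

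$$\liminf_{k\to\infty}\frac{\ln\|u^k-u^*\|}k\le-\frac{\gamma(2-\gamma)\nu^2}{8K_{\rm loc}^2}. \tag{3.15}$$

*If $\tau_k=k^{-\alpha}$ with $0<\alpha<1$, then also, with $c$ as in Theorem 3.5,*

$$\limsup_{k\to\infty}\frac{\ln\|u^k-u^*\|}k\le-\frac c{K_{\rm loc}^2}. \tag{3.16}$$

*Proof.* The quotient in (1.7) is continuous away from $u^*$. Under either hypothesis, therefore, (3.1) holds for all $k$ with some $\beta$ and $K$.

Multiply (3.5) by $\ell_k$ and sum. Summation by parts gives $\sum_{k\le N}\ell_k(G_k-G_{k+1})\le2K\ell_1$. With $W_N:=\sum_{k\le N}\ell_k^2$, inequality (3.2) then gives

$$\frac a2(\Lambda_N-t_1)\le2K\ell_1+K\sum_{k=1}^N\ell_kD_k+3KW_N.$$

Here $\Lambda_N\to\infty$ and $W_N=o(\Lambda_N)$. For large $N$ we thus have $\sum_{k\le N}\ell_kD_k\ge a\Lambda_N/(4K)$. By the Cauchy–Schwarz inequality,

$$\frac1{\Lambda_N}\sum_{k=1}^ND_k^2\ge\frac{a^2\Lambda_N}{16K^2W_N}\to\infty.$$

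Now (3.3) and (3.4) give $u^k\to u^*$.

Take any $K>K_{\rm loc}$. By convergence, there is a $\beta$ for which (3.1) holds from some index $m$ on. We use this $\beta$ as the comparison parameter. Since $\Lambda_N=o(N)$, inequalities (3.4) and (3.11) imply

$$\frac{\ln\|u^{N+1}-u^*\|}N\le-\frac{ba^2}{K^2}\Big(\frac{\pi(1,N)}N\Big)^2+o(1). \tag{3.17}$$

Suppose that $\pi(1,N)\le\rho N+O(1)$ for some $\rho<1/2$. Summation by parts would give $\sum_{k\le N}\chi_k\ell_k\le\rho\Lambda_N+O(1)$, contrary to (3.2). Hence $\limsup\pi(1,N)/N\ge1/2$, and (3.15) follows as $K\downarrow K_{\rm loc}$. For $\tau_k=k^{-\alpha}$, use (3.14) in (3.17) to obtain (3.16). □

### 3.2. A Safeguarded Version

The boundedness hypothesis can be removed by occasionally suspending the rule. Take $\tau_k=k^{-1/2}$ and insert the following step before (S1).

(S1′) If $k=16^j$ with $j\ge1$, apply steps (1.3) with the fixed parameter $\beta_k$, overwriting $u^k$ and leaving $k$ unchanged, until $\|e(u^k,\beta_k)\|\le\exp(-k^{3/4})\|e^1\|$.

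Each such loop is finite by (2.3).

**Theorem 3.7.** *Under Assumptions A and B, the sequence $\{u^k\}$ of the safeguarded method converges to $u^*$. If $K_{\rm loc}<\infty$, then (S1′) performs finitely many steps in total, and (3.16) holds.*

*Proof.* Let $m=16^j$ and $N=16m-1$. Consider the stage $u^m,\dots,u^{N+1}$, where $u^m$ is taken after its safeguard loop and $u^{N+1}$ before its own. Since $\Lambda_N\le8\sqrt m$, inequalities (2.2) and (3.3) give

$$\|e(u^k,\beta_1)\|\le\exp\big(16\sqrt m-m^{3/4}\big)\|e^1\|$$

throughout the stage. By Lemma 2.5, all these points tend to $u^*$ as $j\to\infty$.

Now let $K_{\rm loc}<K<\infty$. For a suitable $\beta$, (3.1) holds throughout all late stages. We have $\Lambda_k\sim2\sqrt k$ and $t_m\le t_1+\Lambda_{m-1}$, so the right side of (3.2) is at least $(4-o(1))\sqrt m$. Since $\ell_k\le m^{-1/2}$ in the stage, $\pi(m,N)\ge(2-o(1))m$.

By (3.11), there is $c'>0$, independent of $j$, such that $\|e^{N+1}\|\le\exp(-c'm)\|e^m\|$ for large $j$. Eventually $c'm>(16m)^{3/4}$, and from then on the test in (S1′) is passed without extra steps. Thus (3.17) applies. The safeguard does not alter $\beta_k$, so (3.2) and (3.14) remain valid, and (3.16) follows. □

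## 4. Inexact Implicit Method and Rate Analysis

The inexact method of [1] accepts any $u^{k+1}$ for which

$$\theta^k:=F(u^{k+1})-F(u^k)+\beta_k(u^{k+1}-u^k)+\gamma e^k$$

satisfies $\|\theta^k\|\le\eta_k\|e^k\|$. The quotient $\omega_k$ is computed from the accepted point. We assume

$$0\le\eta_k\le\gamma/2,\qquad S_\eta:=\sum_{k=1}^\infty\eta_k^2<\infty. \tag{4.1}$$

In Section 3.1, exactness was used only through (2.4) and (3.9). The next lemma replaces both.

**Lemma 4.1.** *Under (4.1), and with the notation of the proof of Lemma 3.2,*

$$\ln\frac{\|\tilde e^k\|}{\|e^k\|}\le-\frac b2D_k^2+\frac{\eta_k^2}{\gamma(2-\gamma)},\qquad v^\top\iota(e^k)\le-\frac a8\chi_k+\frac{\eta_k^2}{2\gamma}. \tag{4.2}$$

*Proof.* Now $p+q=-\gamma e^k+\theta^k$. For $d=\tilde e^k-e^k$, Lemma 2.1 gives $\gamma d^\top e^k\le-\|d\|^2+d^\top\theta^k$. Therefore

$$\frac{\|\tilde e^k\|^2}{\|e^k\|^2}\le1-2bD_k^2+\frac2\gamma\eta_kD_k\le1-bD_k^2+\frac{\eta_k^2}{b\gamma^2},$$

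which proves the first inequality.

Both $v$ and $p+q-v$ are nonnegative combinations of $p$ and $q$, and $p^\top q\ge0$. Hence $\|v\|^2\le v^\top(p+q)$, and

$$\gamma v^\top e^k=-v^\top(p+q)+v^\top\theta^k\le-\tfrac12v^\top(p+q)+\tfrac12\|\theta^k\|^2.$$

Apply (3.7) and $\|p+q\|\ge\gamma\|e^k\|/2$ to obtain the second inequality. □

**Theorem 4.2.** *Under (4.1), Theorems 3.5 and 3.6 hold for the inexact method, with $c$ and the right side of (3.15) divided by $128$. The constant $C$ then also depends on $S_\eta$.*

*Proof.* By Lemma 4.1, inequalities (3.3) and (3.5) hold with $b/2$ and $a/8$ in place of $b$ and $a$. Their right sides gain the terms $S_\eta/(\gamma(2-\gamma))$ and $\eta_k^2/(2\gamma)$, respectively. Since $K\ge1$, inequality (3.11) becomes

$$\ln\frac{\|e^{N+1}\|}{\|e^m\|}\le\Lambda_N+\frac{S_\eta}{\gamma(2-\gamma)}-\frac b{2N}\Big(\frac{a\,\pi(m,N)}{8K}-2-\frac{S_\eta}{2\gamma}-3\Lambda_N\Big)_+^2.$$

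Inequalities (3.2) and (3.4) are unchanged. In the proof of Theorem 3.5, the added constants are absorbed by enlarging $C$. In the proof of Theorem 3.6, they contribute $O(1)$ to each sum, including the sum weighted by $\ell_k\le1$, and do not affect the limits. The product $ba^2$ is replaced throughout by $ba^2/128$. □

## 5. Sharpness Results

The following linear examples are computed exactly. They apply to every $\gamma\in(0,2)$ and $\tau>0$. The first shows that the square is unavoidable, even for the gradient of a strongly convex quadratic.

**Theorem 5.1.** *There is $h>0$, depending only on $\gamma$, with the following property. For every sufficiently small $\phi>0$ there is a problem in $\mathbb R^4$, with $F$ linear, symmetric and positive definite and $\Omega$ a subspace, such that $\inf_\beta H(\beta)\le\lceil h/\phi\rceil$. Yet for suitable $u^1,\beta_1$ and every $\{\tau_k\}$, the exact self-adaptive method satisfies*

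$$\|u^{k+1}-u^*\|\ge\big(1-\tfrac52\phi^2\big)^k\|u^1-u^*\|>0,\qquad k\ge1.$$

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, and take

$$F=\operatorname{diag}(\phi^{-2},\phi^2),\qquad\Omega=\mathbb C\cdot\big(\cos\tfrac\phi2,\ \sin\tfrac\phi2\big)^\top.$$

The unique solution is $u^*=0$. With $z=(F+\beta I)u$, we have $2e(u,\beta)=z-(2P_\Omega-I)(F-\beta I)u$. A step with parameter $\beta$ therefore multiplies $z$ by

$$T_\beta=\Big(1-\frac\gamma2\Big)I+\frac\gamma2\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}\operatorname{diag}\Big(\frac{1-\beta\phi^2}{1+\beta\phi^2},\ \frac{\beta-\phi^2}{\beta+\phi^2}\Big).$$

For $\beta=1/\phi$ this gives

$$T_{1/\phi}=I+\frac{\gamma\phi}2B+O(\phi^2),\qquad B=\begin{pmatrix}-2&-1\\1&0\end{pmatrix}.$$

Both eigenvalues of $B$ equal $-1$, so we can choose $h$ with $\|\exp(\gamma hB/2)\|<1/2$. As $\phi\to0$, the power $T_{1/\phi}^{\lceil h/\phi\rceil}$ tends to $\exp(\gamma hB/2)$. Hence $H(1/\phi)\le\lceil h/\phi\rceil$ for small $\phi$.

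Now take $\beta_1=1$ and $u^1=(\phi^2,-i)^\top$. Then $\|Fu^1\|=\|u^1\|$, and $(F+I)u^1=(1+\phi^2)(1,-i)^\top$ is an eigenvector of $T_1$ with eigenvalue

$$\zeta=1-\frac\gamma2+\frac\gamma2\,\frac{1-\phi^2}{1+\phi^2}\exp(i\phi).$$

By induction, $u^{k+1}=\zeta^ku^1$, $\omega_k=1$, and $\beta_k=1$ for all $k$. Finally, $|\zeta|\ge\operatorname{Re}\zeta\ge1-\frac52\phi^2$. □

**Example 5.2** (summable adjustments). Let $F(u)=u$ and $\Omega=\mathbb R$. Then

$$u^{k+1}=\Big(1-\frac{\gamma\beta_k}{1+\beta_k}\Big)u^k.$$

The fixed parameter $\beta=1$ gives the factor $1-\gamma/2$. If $\sum\tau_k<\infty$, then $S_\tau:=\prod(1+\tau_k)$ is finite and $\beta_k\le S_\tau\beta_1$. Every step of the self-adaptive method then has factor at least $1-\gamma S_\tau\beta_1$, which is arbitrarily close to $1$ for small $\beta_1$. Thus no summable schedule admits an asymptotic rate guarantee in terms of $\inf_\beta H(\beta)$ alone.

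**Example 5.3** (several solutions). For $L\ge1$, let $F(u)=(Lu_1-u_2,\ u_1)^\top$ and $\Omega=\mathbb R\times\{0\}$. The mapping is monotone and $e(u,\beta)=u_1(\beta,1)^\top$. The solutions form the line $u_1=0$, and in any norm the distance to this line is proportional to $|u_1|$. One step gives

$$u^+-u=-\frac{\gamma u_1}{\beta^2+L\beta+1}\begin{pmatrix}\beta^2+1\\L\end{pmatrix}.$$

For $\beta=L$, the distance is multiplied by at most $\max\{1-\gamma/2,\,1/3\}$, independently of $L$. For $\beta=1$, the identity $F\big((2,L)^\top\big)=(L,2)^\top$ gives $\omega_k=1$. The rule started at $\beta_1=1$ therefore never moves, and its factor is $1-2\gamma/(L+2)$. Letting $L\to\infty$ shows that Assumption A cannot be replaced by mere solvability.

## 6. Conclusions

For a continuous monotone problem with a unique solution and a finite best halving time, the balancing rule with $\tau_k=k^{-\alpha}$, $0<\alpha<1$, needs in the long run at most a constant times the square of that time per halving. The square is optimal. The comparison fails without uniqueness, and it also fails under the summability condition of the classical convergence theory.

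We have not optimized the constants. For $\tau_k=1/k$, under the hypotheses of Theorem 3.6, we proved convergence of the whole sequence but the linear rate only along a subsequence. We do not know whether the transient term $K^{2/\alpha}$ can be reduced.
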